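# Multi-Product Inventory Management with Reference Price Effects: When Do Optimal Prices Settle?

Claude

*Autonomous unpublished manuscript*

We study the discounted infinite-horizon pricing and inventory problem of a firm with any number of products. Demand is the sum of a base demand, piecewise linear own- and cross-product reference price effects, and i.i.d. noise. Shortages are backlogged. For one product, loss aversion is known to make optimal prices converge, and we identify the property that replaces it for several products. Under a dominance condition on the own-product reference effects, optimal price changes die out for every base demand if and only if there is a potential, that is, a function whose gradient lies between the marginal values of perceived gains and perceived losses. The result needs neither concavity nor supermodularity and holds for every discount factor. Without cross-product reference effects, loss aversion guarantees a potential. With them, loss aversion can itself make prices fluctuate forever. For linear substitutes without cross-product reference effects, the pricing problem is concave in squared margins at any degree of loss aversion, and we determine all its steady states. We also give sufficient conditions for convergence under multiplicative noise or lead times.

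## 1. Introduction

Customers judge a price against a *reference price* formed from earlier prices, and they often react more strongly to a perceived loss than to a perceived gain. The central prescription of the literature on this behavior is that a firm with *loss averse* customers should move toward a constant price (Kopalle et al. 1996, Fibich et al. 2003, Popescu and Wu 2007, Nasiry and Popescu 2011). Güler et al. (2014) and Chen et al. (2016) add stochastic inventory for a single product. The latter paper subtracts a quadratic function of the reference price from the profit-to-go function. Under a bound on loss aversion this makes the problem concave, and the authors obtain a base-stock policy and the convergence of reference prices. They leave open the multi-product problem, in which demand for one product responds to the reference prices of others, and they expect a version of their transformation to be useful there.

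The single-product convergence argument rests on the monotonicity of a scalar reference price path, which has no counterpart for several products. Concavity is no substitute, because discounted concave programs can have very complicated optimal paths (Boldrin and Montrucchio 1986). Moreover, the prescription itself is in doubt. Chen and Nasiry (2020) obtain price variation from heterogeneous loss averse customers. Kopalle et al. (1996) consider a retailer with several brands, and the closest recent study is Guo et al. (2025). For logit demand, they give a sufficient condition for a steady state to exist and observe that substitution can produce cycles even without gain seeking. To our knowledge, no earlier result characterizes the multi-product reference effects under which optimal prices stabilize.

We give such a characterization for the multi-product version of the model of Chen et al. (2016). Suppose own-product reference effects dominate, in the sense of Assumption 1 below. Then price changes die out for every base demand exactly when the reference effects admit a *potential*. When they do not, there is a smooth demand system of substitutes with no steady state at all. Dropping the dominance assumption, we show that $n$ explicit inequalities, one per product, are necessary and sufficient for stability under all memory factors, discount factors and base demands. For a given base demand and weak reference effects, we give a sign test at the static optimum. In a two-product linear example, prices converge under loss neutrality and never settle under even slight loss aversion. For linear substitutes without cross-product reference effects, we obtain a base-stock vector and describe the set of limit prices exactly.

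The potential is a transformation of the kind proposed by Chen et al. (2016), used for a different purpose: subtracting it makes the expected profit-to-go increase along optimal paths. Our argument is related to the acyclicity method of Boldrin and Montrucchio (1988, 1995), who derive sufficient conditions for stability by comparing an optimal path with one that holds the *state* fixed. We hold the *decision* fixed and let the reference prices drift, which makes the base demand and the inventory cost cancel. When customers remember only the last price, the two comparisons coincide, and the sufficiency half of our criterion is essentially their argument. We also use the construction of a potential from cycles in Rockafellar (1966), and the squared variables used for quadratic programs by Zhang (2000) and Kim and Kojima (2003).

Section 2 sets up the model, Section 3 states the results, and Section 4 discusses their limits. The appendix contains the proofs.

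## 2. The Model

A firm sells $n$ products over an infinite horizon with discount factor $0<\gamma<1$. We measure prices and reference prices net of unit costs, so a price is also a margin. The price vector $p_t$ lies in $P=\prod_j[\underline p_j,\overline p_j]$, where $0<\underline p_j<\overline p_j$. Starting from $r_1\in P$, reference prices follow

$$r_{j,t+1}=\alpha_jr_{jt}+(1-\alpha_j)p_{jt},$$

with product-specific *memory factors* $0\le\alpha_j<1$. We write $z_t=r_t-p_t$. Inequalities and maxima between vectors are componentwise, and $\|\cdot\|$ is the $\ell_1$ norm.

The expected demand vector is $d_t=d(p_t,r_t)$, where

$$d(p,r)=b(p)+\sum_{j=1}^n\eta_j(r_j-p_j),\qquad \eta_j(w)=\eta_j^+\max\{w,0\}+\eta_j^-\min\{w,0\}.$$

Here $\eta_j^\pm\in\mathbb R^n$. The entries $\eta_{ij}^+$ and $\eta_{ij}^-$ measure how demand for product $i$ responds to a gain and to a loss on product $j$. Entries with $i\ne j$ are called *cross effects* and may have either sign. We assume $\eta_{jj}^+\ge0$ and $\eta_{jj}^->0$. Customers are *loss averse* if $\eta_{jj}^-\ge\eta_{jj}^+$ for all $j$, and *loss neutral* if $\eta_j^-=\eta_j^+$ for all $j$.

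Realized demand is $D_t=d_t+\varepsilon_t$, where the vectors $\varepsilon_t$ are i.i.d., have mean zero and are bounded below. Let $\underline d_i=\min_{p,r\in P}d_i(p,r)$. A *base demand* is any continuously differentiable $b$ for which $\underline d>0$ and $\underline d+\varepsilon_t\ge0$. The static profit $\Pi(p)=p\cdot b(p)$ need not be concave.

Orders arrive immediately and shortages are backlogged. Given inventory $x_t$, the firm chooses $p_t$ and an expected leftover $y_t\ge x_t-d_t$. The period ends with inventory $I_t=x_{t+1}=y_t-\varepsilon_t$. The inventory cost, including the cost of capital, is $h(I)=\sum_ih_i(I_i)$ with each $h_i$ convex and non-negative. We assume that $L(y)=\mathbb Eh(y-\varepsilon_t)$ is finite and has a unique minimizer $y^*$. The firm maximizes

$$\mathbb E\sum_{t\ge1}\gamma^{t-1}\left[p_t\cdot d_t-h(I_t)\right]. \tag{1}$$

We say that *prices settle* if $z_t\to0$ with probability 1, under every optimal policy and from every initial state. Since

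$$p_{jt}-p_{j,t-1}=\alpha_jz_{j,t-1}-z_{jt}, \tag{2}$$

this is the same as saying that price changes tend to zero. We say that *prices converge* if, in the same sense, $p_t$ has a limit.

Deleting inventory from (1) gives the *pricing problem*. Its value function is continuous and satisfies

$$V(r)=\max_{p\in P}\left\{p\cdot d(p,r)+\gamma V(q)\right\},\qquad q_j=\alpha_jr_j+(1-\alpha_j)p_j. \tag{3}$$

We call $(r,p)$ an *optimal pair* if $p$ attains this maximum, and $r$ a *steady state* if $(r,r)$ is an optimal pair. Finally, define

$$g_j^\pm(p)=p\cdot\eta_j^\pm,\qquad \kappa_j=\frac1{1-\gamma\alpha_j},\qquad \omega_j=(1-\alpha_j)\kappa_j.$$

Thus $g_j^+$ is the profit that a unit gain on product $j$ brings to the whole assortment, and $g_j^-$ is the profit that a unit loss takes away.

**Assumption 1.** *$Q(z):=\sum_{i,j}(1+\alpha_i)\,\omega_j\,z_i\,[\eta_j(z_j)]_i>0$ for all $z\ne0$.*

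With a common memory factor, this says that $z\cdot\sum_j\eta_j(z_j)>0$, which is the law of demand for the reference effects. If the cross effects are non-positive, the terms with $z_iz_j<0$ are non-negative. It then suffices that the two matrices $[(1+\alpha_i)\omega_j\eta_{ij}^\pm]$ have positive definite symmetric parts. This condition is unaffected by scaling all the $\eta_j^-$ by a common positive factor, so it does not limit the degree of loss aversion. Among our theorems, only Theorem 1 requires Assumption 1.

## 3. Main results

We first show that inventory affects prices for only finitely many periods. The argument follows Veinott (1965) and the proof of Theorem 4 in Chen et al. (2016).

**Proposition 1 (Eventual Base-stock Policy).** *An optimal policy exists. Under any optimal policy, with probability 1, $y_t=\max\{y^*,x_t-d_t\}$ for all $t$, and there is a finite $\tau$ such that, for all $t>\tau$, $y_t=y^*$ and $(r_t,p_t)$ is an optimal pair. If prices settle, every limit point of $p_t$ is a steady state. If there is no steady state, then $\|z_t\|$ exceeds a positive constant for all $t>\tau$.*

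Suppose the firm starts from reference prices $r$ and charges $p$ forever. In the pricing problem it earns $\Pi(p)/(1-\gamma)+G(r,p)$, where

$$G(r,p)=\sum_j\kappa_j\,p\cdot\eta_j(r_j-p_j).$$

A *profitable cycle* is a sequence $a^0,a^1,\dots,a^m=a^0$ in $P$ with $\sum_{k=1}^mG(a^{k-1},a^k)>0$. A *potential* is a Lipschitz function $\lambda$ on $P$ such that, for some $\delta\ge0$,

$$\kappa_jg_j^+(p)+\delta\;\le\;\partial_j\lambda(p)\;\le\;\kappa_jg_j^-(p)-\delta\qquad\text{for all }j\text{ and almost all }p\in P. \tag{4}$$

The potential is *strict* if one can take $\delta>0$. Neither definition involves the base demand, the noise or the inventory cost.

**Theorem 1 (Exact Criterion for Price Stability).** *Fix $P$, $\gamma$, the memory factors and the reference effects, and let Assumption 1 hold. The following are equivalent.*

*(i) Prices settle for every base demand.*

*(ii) A steady state exists for every base demand with $\partial_ib_i<0$ and $\partial_jb_i>0$ for all $j\ne i$.*

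*(iii) There is no profitable cycle.*

*(iv) A potential exists.*

*In that case $\mathbb E\sum_t\|z_t\|^2<\infty$ under every optimal policy. If a strict potential exists, then $\mathbb E\sum_t\|z_t\|<\infty$ and prices converge to a steady state.*

For one product, a potential exists exactly when $\eta^+\le\eta^-$, and it can be taken proportional to $r^2$, as in Chen et al. (2016). For several products, (4) asks for two things. First, the firm's *profit* must be loss averse, meaning $g_j^+\le g_j^-$. Second, the band between the two bounds must contain a gradient field.

The second requirement is automatic in one dimension but restrictive in two. With loss neutral customers it reduces to $\kappa_j\eta_{ij}^+=\kappa_i\eta_{ji}^+$ for all $i,j$. Symmetric non-zero cross effects between two products therefore fail the criterion as soon as their memory factors differ.

Potentials that cannot be made strict arise only in boundary cases. Indeed, if a potential still exists after each $\eta_{jj}^+$ is raised slightly and each $\eta_{jj}^-$ is lowered slightly, then it is a strict potential for the original coefficients.

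Memory factors are hard to estimate, so it is useful to have a test that does not depend on them. Let

$$\sigma_j=\min\left\{g_j^-(p')-g_j^+(p):\ p,p'\in P,\ p_j=p_j'\right\}.$$

**Theorem 2 (Stability under All Memory Factors).** *Fix $P$ and the reference effects. Prices settle for all memory factors, discount factors and base demands if and only if $\sigma_j\ge0$ for every $j$. In that case the price of each product with $\sigma_j>0$ converges.*

For loss averse customers and non-positive cross effects,

$$\sigma_j=(\eta_{jj}^--\eta_{jj}^+)\,\underline p_j-\sum_{i\ne j}\left(|\eta_{ij}^-|\,\overline p_i-|\eta_{ij}^+|\,\underline p_i\right).$$

In particular, if there are no cross effects and $\eta_{jj}^->\eta_{jj}^+$ for all $j$, then prices converge. This holds for any number of products, any degree of loss aversion, and any pattern of substitution or complementarity in the base demand.

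The first two theorems concern all base demands at once. The next one treats a given base demand.

**Theorem 3 (Weak Reference Effects).** *Fix $b$, and suppose $\Pi$ has a unique maximizer $p^*$, which lies in the interior of $P$. Multiply all reference effects by $\beta>0$. There is $\beta_0>0$, independent of the memory and discount factors, such that the following hold for $\beta<\beta_0$.*

*(a) If $g_j^-(p^*)>g_j^+(p^*)$ for every $j$, prices converge.*

*(b) If $g_j^-(p^*)<g_j^+(p^*)$ for some $j$, there is no steady state.*

Suppose that gains and losses act like ordinary price changes, so that $\eta_j^\pm=-\rho_j^\pm\partial_jb(p^*)$ with $\rho_j^->\rho_j^+$. The first-order condition for $p^*$ gives $g_j^\pm(p^*)=\rho_j^\pm b_j(p^*)$, and case (a) applies. Case (b) can arise when a perceived loss sends customers to a substitute with a much higher margin. The firm then benefits from the loss, and it benefits more when customers are more loss averse.

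**Example 1 (Fluctuation Caused by Loss Aversion).** Let $P=[5,7]\times[1,2]$, $\alpha_1=\alpha_2$, $\varepsilon_{it}\ge-5$, and

$$b(p)=(237-20p_1+p_2,\ 48+p_1-20p_2),\quad \eta_1^+=(2,-1),\quad \eta_2^+=(-1,2),\quad \eta_j^-=\rho\,\eta_j^+.$$

For every discount factor and every common memory factor, prices converge when $\rho=1$, and there is no steady state when $1<\rho\le3$.

We can say more about the direct analogue of the model of Chen et al. (2016), in which products interact through the base demand only.

**Assumption 2.** *Customers are loss averse, there are no cross effects, and $b(p)=B-Ap$ with $B>0$ and $A_{ij}\le0$ for $i\ne j$.*

**Proposition 2 (Concavity in Squared Margins).** *Under Assumption 2, the objective of the pricing problem is a strictly concave function of the variables $p_{jt}^2$.*

Unlike concavity in prices, this property requires no bound on $\eta_{jj}^--\eta_{jj}^+$. It implies that (3) has a unique maximizer $p(r)$, the *list price*. Define the *base-stock vector* $s(r)=y^*+d(p(r),r)$. For $\theta\ge0$, let $p^\theta$ be the maximizer of $\Pi(p)-\frac12\sum_j\theta_jp_j^2$ over $P$, which is unique for the same reason. The static optimum $p^*$ corresponds to $\theta=0$.

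**Theorem 4 (Base-stock Vector and Steady States).** *Let Assumption 2 hold.*

*(a) In state $(x,r)$ with $x\le s(r)$, the optimal decision is to order up to $s(r)$ and charge $p(r)$. In any other state, at least one product is not ordered.*

*(b) Prices converge. The steady states are exactly the vectors $p^\theta$ with*

$$(1-\gamma)\kappa_j\eta_{jj}^+\le\theta_j\le(1-\gamma)\kappa_j\eta_{jj}^-\qquad\text{for all }j, \tag{5}$$

*and each of them satisfies $p^\theta\le p^*$.*

Reference effects thus weakly lower the long-run price of every product. If $A$ is symmetric and $p^\theta$ and $p^*$ are interior, the first-order conditions give $b_j(p^\theta)=(B_j+\theta_jp_j^\theta)/2\ge B_j/2=b_j(p^*)$. In that case they also weakly raise every long-run base-stock level.

With multiplicative noise or lead times, Proposition 1 is no longer available, and inventory can keep affecting the marginal cost of a sale. Our method does not rely on that proposition and still gives convergence when $\sigma_j$ is large enough. Let $N_j=\max\{\|\eta_j^+\|,\|\eta_j^-\|\}$ and $K_j=N_j+\max_{p\in P}\|\partial_jb(p)\|$.

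**Theorem 5 (Multiplicative Noise and Lead Times).** *Suppose $|h(I)-h(I')|\le\bar h\|I-I'\|$ for all $I,I'$. Prices converge in each of the following variants of problem (1).*

*(a) Demand is $D_{it}=\xi_{it}d_{it}+\varepsilon_{it}\ge0$, where $(\xi_t,\varepsilon_t)$ are i.i.d., $\xi_{it}\ge0$ and $\mathbb E\xi_{it}=1$, and $\sigma_j>2\bar hN_j$ for all $j$.*

*(b) Noise is additive, orders arrive after $\ell\ge1$ periods, and $\omega_j\sigma_j>(1+\alpha_j)\,\ell(\ell+1)\,\bar hK_j$ for all $j$.*

## 4. Concluding Remarks

For one product, loss aversion and the existence of a potential are the same property. For several products they differ, and under Assumption 1 it is the potential that guarantees stable prices for all base demands. Evidence of loss aversion for each product therefore supports constant long-run pricing when cross effects are absent. When they are present, the firm must also account for where the lost demand goes and what margin it earns there.

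Several questions remain. We do not know the exact criterion for fixed memory and discount factors when Assumption 1 fails, although a potential is still necessary. When the potential is not strict, Theorem 1 shows that prices approach the set of steady states but does not show that they converge to one point. We have not characterized how prices depend on inventory while some products are overstocked, and the conditions in Theorem 5 are only sufficient. Finally, the base demand may be of logit form, but the reference effects must be additive. Models in which they enter the utilities, as in Guo et al. (2025), are not covered.

## Appendix: Proofs

### Proof of Proposition 1

Regard a policy as a sequence of functions of past noise. Given a feasible policy, keep its prices and set

$$\hat y_1=\max\{y^*,x_1-d_1\},\qquad \hat y_{t+1}=\max\{y^*,\hat y_t-\varepsilon_t-d_{t+1}\}.$$

The new policy is feasible. Because $\varepsilon_t+d_{t+1}\ge0$ and $y_{t+1}\ge y_t-\varepsilon_t-d_{t+1}$, induction gives $y^*\le\hat y_t\le\max\{y^*,y_t\}$. Since $L$ is separable and convex with a unique minimizer, $L(\hat y_t)\le L(y_t)$, with equality only if $\hat y_t=y_t$. So we may restrict attention to the stated ordering rule, and every optimal policy obeys it.

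Under this rule $x_{t+1}=\max\{y^*+d_t,x_t\}-D_t$, so inventory stays below a constant vector. What remains is a discounted problem with compact action set $P$, bounded continuous rewards and weakly continuous transitions. It has an optimal policy by the usual contraction argument.

The rule also gives

$$0\le y_{t+1}-y^*\le\max\Big\{0,\ y_1-y^*-\sum_{k\le t}(\varepsilon_k+\underline d)\Big\}.$$

By the strong law of large numbers, $\tau=\min\{t:y_t=y^*\}$ is finite with probability 1. After period $\tau$, choosing $y^*$ forever is feasible whatever the prices. The profit-to-go is then $V(r_t)-L(y^*)/(1-\gamma)$, so an optimal policy almost surely uses only optimal pairs.

The set of optimal pairs is compact. If $z_t\to0$, each limit point $r$ of $p_t$ therefore yields an optimal pair $(r,r)$. If there is no such pair, $\|r-p\|$ has a positive minimum over the optimal pairs. □

### Two preliminary observations

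A steady state $r$ has $V(r)=\Pi(r)/(1-\gamma)$. Comparing this with a permanent move to $p$ gives

$$\Pi(p)+(1-\gamma)G(r,p)\le\Pi(r)\qquad\text{for all }p\in P. \tag{6}$$

Letting $p$ approach $r$ along coordinate $j$, we obtain

$$\partial_j\Pi(r)\ge(1-\gamma)\kappa_jg_j^+(r)\ \text{ if }r_j>\underline p_j,\qquad \partial_j\Pi(r)\le(1-\gamma)\kappa_jg_j^-(r)\ \text{ if }r_j<\overline p_j. \tag{7}$$

The second observation underlies all of our convergence results.

**Lemma 1.** *Consider an optimal policy for maximizing $\mathbb E\sum_t\gamma^{t-1}f_t$, where the rewards are bounded above by a constant $\bar f$ and the optimal value is finite. For each $t$, let $W_t$ be the conditional expected reward, discounted to period $t+1$, of some feasible continuation after period $t$. Then*

$$\sup_T\ \sum_{t=1}^T\mathbb E\left[(1-\gamma)W_t-f_t\right]<\infty.$$

*Proof.* The numbers $v_t=\mathbb E\sum_{k\ge0}\gamma^kf_{t+k}$ are finite and satisfy $v_t=\mathbb Ef_t+\gamma v_{t+1}$. Switching to the continuation after period $t$ cannot improve the policy, so $\mathbb EW_t\le v_{t+1}$. Hence $\mathbb E[(1-\gamma)W_t-f_t]\le v_{t+1}-v_t$, and the sum is at most $\bar f/(1-\gamma)-v_1$. □

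In problem (1), take $f_t=p_t\cdot d_t-L(y_t)$ and let the continuation repeat $(p_t,y_t)$ forever. This is feasible, because it requires the order $\varepsilon_k+d_{k+1}\ge0$ in each later period $k+1$. In period $t+k$ the gap on product $j$ is $\alpha_j^kz_{jt}$, so

$$W_t=\frac{\Pi(p_t)-L(y_t)}{1-\gamma}+\sum_j\alpha_j\kappa_j\,p_t\cdot\eta_j(z_{jt}).$$

Since $1-(1-\gamma)\alpha_j\kappa_j=\omega_j$, the difference $(1-\gamma)W_t-f_t$ equals

$$Z_t:=-\sum_j\omega_j\,p_t\cdot\eta_j(z_{jt}).$$

Lemma 1 therefore shows that every optimal policy satisfies

$$\sup_T\ \sum_{t=1}^T\mathbb EZ_t<\infty. \tag{8}$$

The same argument gives (8) for every optimal path of the pricing problem.

### Proof of Theorem 1

*(i) implies (ii).* This follows from Proposition 1 and the compactness of $P$.

*(ii) implies (iii).* Suppose a cycle has $\sum_{k=1}^mG(a^{k-1},a^k)=m\zeta>0$. Set $c_0=0$ and $c_k=c_{k-1}+\zeta-G(a^{k-1},a^k)$, so that $c_m=c_0$. Define the continuous function

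$$\psi(r)=\max_{1\le k\le m}\{G(r,a^k)+c_k\}-\zeta.$$

Then $\psi(a^{k-1})\ge c_{k-1}$ for $1\le k\le m$, and hence $\psi(a^k)\ge c_k$ for all $k$. For any $r\in P$, a maximizing index $k$ therefore satisfies $G(r,a^k)+\psi(a^k)\ge\psi(r)+\zeta$. If $\tilde\psi$ is a polynomial within $\zeta/3$ of $\psi$ on $P$, the same index satisfies

$$G(r,a^k)+\tilde\psi(a^k)>\tilde\psi(r). \tag{9}$$

Now let

$$b_i(p)=M\,\frac{p_i^{-2}}{\sum_kp_k^{-1}}+\frac{(1-\gamma)\tilde\psi(p)}{np_i}.$$

On the compact set $P$, the fraction multiplying $M$ is positive, has a negative derivative in $p_i$, and has a positive derivative in every other price. For large $M$, the function $b$ is therefore a base demand with the signs required in (ii). Its static profit is $\Pi=M+(1-\gamma)\tilde\psi$. By (9), condition (6) fails at every $r$, so there is no steady state.

*(iii) implies (iv).* Let $\lambda(r)$ be the supremum of $\sum_kG(a^{k-1},a^k)$ over all finite sequences in $P$ that start at $r$ and end at $\underline p$. Closing such a sequence into a cycle shows that $\lambda(r)\le-G(\underline p,r)$, so $\lambda$ is finite. Adding a first step to a sequence gives

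$$G(r,p)\le\lambda(r)-\lambda(p)\le-G(p,r).$$

Since $|G(r,p)|$ is at most a constant times $\|r-p\|$, the function $\lambda$ is Lipschitz and hence differentiable almost everywhere. At an interior point $p$ of differentiability, let $r$ approach $p$ from each side along coordinate $j$. The left inequality gives (4) with $\delta=0$.

*(iv) implies (i).* This is the only step that uses Assumption 1. We claim that, for all $r,q\in P$,

$$\lambda(r)-\lambda(q)\ge\sum_j\kappa_j\,\frac{r+q}2\cdot\eta_j(r_j-q_j)+\delta\|r-q\|. \tag{10}$$

Suppose first that $\lambda$ is smooth. By (4), at every point $w$,

$$\partial_j\lambda(w)(r_j-q_j)\ge\kappa_j\,w\cdot\eta_j(r_j-q_j)+\delta|r_j-q_j|.$$

Summing over $j$ and integrating along the segment from $q$ to $r$ gives (10). For general $\lambda$ and interior $r,q$, convolve $\lambda$ with a smooth symmetric probability kernel of small support. The bounds in (4) are affine, so they remain valid along the segment. Shrinking the support proves (10) for interior points, and continuity extends it to $P$.

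Apply (10) with $r=r_t$ and $q=r_{t+1}$. Then $r_j-q_j=(1-\alpha_j)z_{jt}$ and $(r_i+q_i)/2=p_{it}+(1+\alpha_i)z_{it}/2$, which gives

$$Z_t\ge\lambda(r_{t+1})-\lambda(r_t)+\tfrac12Q(z_t)+\delta\sum_j(1-\alpha_j)|z_{jt}|.$$

The terms in $\lambda$ telescope, and $\lambda$ is bounded. The function $Q$ is continuous and positively homogeneous of degree two, so Assumption 1 gives $Q(z)\ge c\|z\|^2$ for some $c>0$. By (8), $\mathbb E\sum_t\|z_t\|^2<\infty$, and thus $z_t\to0$ with probability 1.

If $\delta>0$, we also get $\mathbb E\sum_t\|z_t\|<\infty$. Then $\sum_t\|r_{t+1}-r_t\|$ is finite with probability 1, so $r_t$ and $p_t=r_t-z_t$ converge. The limit is a steady state by Proposition 1. □

### Proof of Theorem 2

Suppose $\sigma_j\ge0$ for all $j$, and let

$$\mu_j(w)=\min\{g_j^-(p):p\in P,\ p_j=w\}-\sigma_j/2.$$

Because $P$ is a box, $\mu_j$ is affine with slope $\eta_{jj}^-$. By the definition of $\sigma_j$, we have $g_j^+(p)+\sigma_j/2\le\mu_j(p_j)\le g_j^-(p)-\sigma_j/2$ on $P$. Hence

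$$p_t\cdot\eta_j(z_{jt})\le\mu_j(p_{jt})z_{jt}-\tfrac12\sigma_j|z_{jt}|.$$

For $\lambda(r)=\sum_j\kappa_j\int_{\underline p_j}^{r_j}\mu_j(w)\,dw$, the midpoint rule is exact and gives

$$\lambda(r_t)-\lambda(r_{t+1})=\sum_j\omega_jz_{jt}\left[\mu_j(p_{jt})+\tfrac12(1+\alpha_j)\eta_{jj}^-z_{jt}\right].$$

Combining the last two displays yields

$$Z_t\ge\lambda(r_{t+1})-\lambda(r_t)+\tfrac12\sum_j\omega_j\left(\sigma_j|z_{jt}|+\eta_{jj}^-z_{jt}^2\right). \tag{11}$$

By (8), prices settle. If $\sigma_j>0$, then also $\sum_t|z_{jt}|<\infty$ with probability 1, so $p_{jt}$ converges.

Conversely, suppose $\sigma_j<0$, and let $e_j$ be the $j$th unit vector. By continuity there are $p,p'\in P$ and $w>0$ such that $p_j=p_j'\le\overline p_j-w$ and $g_j^+(p)>g_j^-(p'+we_j)$. Set $\alpha_i=0$ for $i\ne j$, and consider the cycle

$$p+we_j,\quad p,\quad p',\quad p'+we_j,\quad p+we_j.$$

Its first and third steps contribute $\kappa_jw[g_j^+(p)-g_j^-(p'+we_j)]$. The other two steps do not move coordinate $j$, so their contribution does not depend on $\gamma$ or $\alpha_j$. The cycle is therefore profitable when $\gamma$ and $\alpha_j$ are close to 1. The construction following (9), which does not use Assumption 1, gives a base demand with no steady state. By Proposition 1, prices do not settle. □

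### Proof of Theorem 3

Compute $g_j^\pm$ from the unscaled coefficients, and let

$$C=\max_{j,\pm,p\in P}|g_j^\pm(p)|\cdot\|\overline p-\underline p\|.$$

On an optimal path of the pricing problem, replace a single price $p_t$ by $p^*$. The profit from reference effects in period $t$ changes by at most $2\beta C$. The reference price $r_{j,t+k}$ changes by $(1-\alpha_j)\alpha_j^{k-1}(p_j^*-p_{jt})$, so all later profits together change by at most $\beta C$. Optimality gives

$$\Pi(p_t)\ge\Pi(p^*)-3\beta C.$$

For any neighborhood $U$ of $p^*$, all prices on optimal paths therefore lie in $U$ once $\beta$ is small, uniformly in the memory and discount factors.

In case (a), choose $U$, constants $\mu_j$ and $\delta>0$ such that $g_j^++\delta\le\mu_j\le g_j^--\delta$ on $U$. Along an optimal path of the scaled problem,

$$Z_t\ge\beta\sum_j\left[\kappa_j\mu_j(r_{j,t+1}-r_{jt})+\delta\omega_j|z_{jt}|\right].$$

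By (8), $\sum_t\|z_t\|<\infty$, and the path converges. By Proposition 1, the realized prices after period $\tau$ form such a path with probability 1.

In case (b), choose $U$ inside the interior of $P$ with $g_j^-<g_j^+$ on $U$. A steady state would lie in $U$, where the two inequalities in (7) are incompatible. □

### Verification of Example 1

For $1\le\rho\le3$, we have $d_1\ge98-13$ and $d_2\ge13-8$, so $b$ is a base demand.

If $\rho=1$, Assumption 1 holds and $\lambda(p)=\kappa_1(p_1^2-p_1p_2+p_2^2)$ is a potential, so prices settle. By (7), any steady state satisfies the first-order conditions for maximizing the strictly concave function $\Pi-(1-\gamma)\lambda$ over $P$. The steady state is thus unique, and prices converge by Proposition 1.

Now let $\rho>1$. On $P$ we have $g_2^+(p)=2p_2-p_1\in[-5,-1]$ and $\partial_2\Pi(p)=48+2p_1-40p_2$. Also $0<(1-\gamma)\kappa_2\le1$. If $r_2=2$, then $\partial_2\Pi(r)\le-18$, which violates the first inequality in (7). If $r_2=1$, then $\partial_2\Pi(r)\ge18$, which violates the second. If $1<r_2<2$, then (7) requires $g_2^+(r)\le\rho g_2^+(r)$, which is false. □

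### Proof of Proposition 2

By loss aversion and $p_{it}>0$,

$$p_{it}d_{it}=B_ip_{it}-A_{ii}p_{it}^2+\sum_{j\ne i}|A_{ij}|\,p_{it}p_{jt}+\min_{\pm}\ \eta_{ii}^\pm\left(p_{it}r_{it}-p_{it}^2\right).$$

The reference price $r_{it}$ is a non-negative combination of the constant $r_{i1}$ and earlier prices. Put $u_{it}=p_{it}^2$. Each square becomes linear. Each product of two different price variables becomes a geometric mean, which is concave and has a non-negative coefficient. Each linear term becomes a non-negative multiple of a square root. Sums and minima preserve concavity, and the terms $B_i\sqrt{u_{it}}$ make the discounted total strictly concave. The same argument applies to $\Pi(p)-\frac12\sum_j\theta_jp_j^2$. □

### Proof of Theorem 4

Write $J$ for the objective of the pricing problem and $F_\theta(p)=\Pi(p)-\frac12\sum_j\theta_jp_j^2$.

*Part (a).* The value of (1) is at most $V(r)-L(y^*)/(1-\gamma)$. A policy attains this bound exactly when it keeps $y_t=y^*$ and follows the unique optimal price path. This policy is feasible when $x\le s(r)$, which proves the first statement.

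Suppose next that an optimal first decision orders every product. By Proposition 1, $y_1=y^*$, so $x<y^*+d(p_1,r)$. The later prices then form the optimal path from $r_2$. Any price path whose first price is close to $p_1$ is also feasible with $y_t=y^*$ for all $t$. In squared margins, the chosen path is therefore a local maximizer of $J$ on the segment joining it to any other path. By Proposition 2 it is the global maximizer. Thus $p_1=p(r)$ and $x<s(r)$, which proves the second statement.

*Part (b).* Let $r$ be a steady state. Since $g_j^\pm(r)=\eta_{jj}^\pm r_j$, condition (7) provides $\theta$ in the range (5) such that

$$\left[\partial_j\Pi(r)-\theta_jr_j\right](p_j-r_j)\le0\qquad\text{for all }j\text{ and all }p\in P. \tag{12}$$

Specifically, take $\theta_j=\partial_j\Pi(r)/r_j$ if $r_j$ is interior, the lower end of (5) if $r_j=\overline p_j$, and the upper end if $r_j=\underline p_j$. Because $F_\theta$ is concave in squared margins, (12) is equivalent to $r=p^\theta$.

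Conversely, let $r=p^\theta$ with $\theta$ in the range (5), and put $\hat\eta_j=\theta_j/[(1-\gamma)\kappa_j]\in[\eta_{jj}^+,\eta_{jj}^-]$. Let $\hat J$ be the objective from $r_1=r$ for loss neutral customers with slopes $\hat\eta_j$. Then $J\le\hat J$, with equality at the constant path $r$. At that path,

$$\frac{\partial\hat J}{\partial p_{jt}}=\gamma^{t-1}\left[\partial_j\Pi(r)-\hat\eta_jr_j+\gamma\omega_j\hat\eta_jr_j\right]=\gamma^{t-1}\left[\partial_j\Pi(r)-\theta_jr_j\right].$$

In squared margins, the derivative of $\hat J$ in the direction of any other path $(p_t)$ is therefore

$$\sum_{t,j}\gamma^{t-1}\left[\partial_j\Pi(r)-\theta_jr_j\right]\frac{p_{jt}^2-r_j^2}{2r_j},$$

which is non-positive by (12). Termwise differentiation is valid because prices are bounded and bounded away from zero, and $\gamma<1$. Proposition 2 applies to $\hat J$, so the constant path maximizes $\hat J$ and hence also $J$. Thus $r$ is a steady state.

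To compare prices, let $p'=\min\{p^\theta,p^*\}$ and $p''=\max\{p^\theta,p^*\}$. Since $\theta\ge0$ and $\Pi$ is supermodular,

$$F_\theta(p')-F_\theta(p^\theta)\ge\Pi(p')-\Pi(p^\theta)\ge\Pi(p^*)-\Pi(p'')\ge0.$$

Uniqueness gives $p'=p^\theta$, that is, $p^\theta\le p^*$.

Finally, $\sigma_j=(\eta_{jj}^--\eta_{jj}^+)\underline p_j\ge0$. By Theorem 2 and Proposition 1, with probability 1 all limit points of $p_t$ are steady states, and they agree in the coordinates with $\eta_{jj}^->\eta_{jj}^+$. For each remaining coordinate, (5) determines $\theta_j$. With the first group of coordinates fixed, the remaining coordinates of every limit point thus maximize the same function, which is strictly concave in squared margins. So there is only one limit point. □

### Proof of Theorem 5

Inequality (11) holds along any price path, so it is available in both variants. In each, it suffices to prove $\mathbb E\sum_t\|z_t\|<\infty$. The optimal value is finite because $h$ is Lipschitz and the noise is integrable.

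*Part (a).* Let $s_t$ be the inventory after ordering. The expected reward is $f_t=p_t\cdot d_t-H(s_t,d_t)$, where $H(s,d)$ is the expectation of $h$ at the vector with entries $s_i-\xi_{it}d_i-\varepsilon_{it}$. Since $\xi_{it}\ge0$ has mean one, $|H(s,d)-H(s,d')|\le\bar h\|d-d'\|$.

Repeating $(p_t,s_t)$ forever is feasible because demand is non-negative. Under this continuation,

$$\|d_{t+k}-d_t\|\le\sum_j(1-\alpha_j^k)N_j|z_{jt}|.$$

Using $\sum_{k\ge1}(1-\gamma)\gamma^{k-1}(1-\alpha_j^k)=\omega_j$, we obtain

$$(1-\gamma)W_t-f_t\ge Z_t-\bar h\sum_j\omega_jN_j|z_{jt}|.$$

The conclusion follows from (11), Lemma 1 and $\sigma_j>2\bar hN_j$.

*Part (b).* Now let $s_t$ be the inventory position after ordering, so that $I_{t+\ell}=s_t-\sum_{k=0}^\ell D_{t+k}$. If the price $p$ is charged from period $t$ on, the expected demand in period $t+k$ is

$$m_{tk}(p)=b(p)+\sum_j\alpha_j^k\,\eta_j(r_{jt}-p_j).$$

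Let $C_t(p)$ be the resulting expectation of $\sum_{k=0}^{\ell-1}\gamma^kh(I_{t+k})$, given the history at the start of period $t$. It does not depend on orders placed in period $t$ or later. Define

$$y_t=s_t-\sum_{k=0}^\ell m_{tk}(p_t),\qquad \tilde L(y)=\mathbb Eh(y-\varepsilon_1-\dots-\varepsilon_{\ell+1}),\qquad \Delta_t=C_t(p_t)-C_t(p_{t-1}),$$

with the conventions $p_0=r_1$ and $z_0=0$. We have $\|m_{tk}(p)-m_{tk}(p')\|\le\sum_jK_j|p_j-p_j'|$, and $I_{t+k}$ involves $k+1$ of these expected demands. By (2), therefore,

$$|\Delta_t|\le\frac{\ell(\ell+1)}2\,\bar h\sum_jK_j\left(|z_{jt}|+\alpha_j|z_{j,t-1}|\right). \tag{13}$$

Write $\mathbb E_t$ for expectation given the history through the decisions of period $t$. Computing the cost of periods $t,\dots,t+\ell$ under the constant price $p_t$ in two ways gives

$$C_t(p_t)+\gamma^\ell\tilde L(y_t)=\mathbb E_t\left[h(I_t)+\gamma C_{t+1}(p_t)\right].$$

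Multiply by $\gamma^{t-1}$, take expectations and sum over $t$. This shows that (1) equals

$$-C_1(p_0)+\mathbb E\sum_t\gamma^{t-1}f_t,\qquad f_t=p_t\cdot d_t-\gamma^\ell\tilde L(y_t)-\Delta_t.$$

To justify the passage to the limit, note that $\tilde L(y_t)-\mathbb E_th(I_{t+\ell})$ is uniformly bounded, so the two objectives are finite for the same policies. Likewise, $\mathbb EC_{T+1}(p_T)$ differs from $\mathbb E\sum_{k=0}^{\ell-1}\gamma^kh(I_{T+1+k})$ by a bounded amount. For these policies the boundary term $\gamma^T\mathbb EC_{T+1}(p_T)$ therefore tends to zero.

The rewards $f_t$ are bounded above, and $C_1(p_0)$ does not depend on the policy. Repeating $(p_t,y_t)$ forever is feasible, since it requires the order $\varepsilon_{t+k-1}+m_{t,k+\ell}(p_t)\ge0$ in period $t+k$. It also makes all later terms $\Delta_{t+k}$ zero. Hence $(1-\gamma)W_t-f_t=Z_t+\Delta_t$. By (11), (13) and Lemma 1,

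$$\sum_j\left[\omega_j\sigma_j-(1+\alpha_j)\,\ell(\ell+1)\,\bar hK_j\right]\ \mathbb E\sum_{t=1}^T|z_{jt}|$$

is bounded above uniformly in $T$. Every bracket is positive by assumption, which completes the proof. □
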